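\documentclass[amsmath,amssymb,pre]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Exact success exponents of regular LDPC codes on the erasure channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Above its maximum-likelihood threshold, a low-density parity-check (LDPC) code still decodes correctly with an exponentially small probability. We compute the exponent of this probability on the erasure channel for random regular codes with bit degree $\ell$ and check degree $k$, for all $3\le\ell<k$ and all noise levels above the threshold. We also prove that no code with the same degrees has a smaller exponent. This converse holds at every block length, over every field, and without any assumption on cycles. It follows from an inequality valid for arbitrary matrices: at negative temperature, every solution of the large deviation cavity equations gives an upper bound on the potential. The exponent is given by the cavity potential of Mora and Rivoire, which is exact at negative inverse temperatures down to a freezing point. As a limiting case, we obtain the exponential growth rate of the number of information sets of a random regular code.
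\end{abstract}

\maketitle

\section{Introduction}

A code used on a channel that is too noisy for it fails most of the time. It succeeds when the noise happens to be mild or favorably placed, and this has a probability exponentially small in the block length. For unconstrained codes the best possible exponent is known at all rates above capacity: Arimoto proved a bound valid for every code~\cite{Arimoto}, and Dueck and K\"orner determined the exact value~\cite{DK}. Low-density parity-check (LDPC) codes~\cite{Gallager} with fixed degrees break down before capacity is reached. Between their threshold and capacity, the classical bound says nothing about them.

Mora and Rivoire~\cite{MR,MRshort} introduced a thermodynamic description of rare events in the decoding of LDPC codes. On the binary erasure channel (BEC) its central object is the potential $\ln\E[e^{xS_N}]$, where $S_N$ is the entropy of the codewords compatible with the received word. They evaluated it by the non-rigorous cavity method, and predicted error exponents below the threshold $p_c$ from positive inverse temperatures $x$. They also introduced a second parameter $y$, which describes how the potential varies from one code to another.

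We ask what these objects describe when $x<0$ and $p>p_c$. The potential then measures the probability of \emph{success}, and positive $y$ selects unusually \emph{good} codes. How likely is success for a typical code, and how much can be gained by choosing the code? For regular codes with bit degree at least three we answer both questions. The cavity potential is exact down to an explicit freezing point, and the true potential is constant beyond it. Nothing can be gained in the exponent, whether by algebraic structure, by short cycles, or by coefficients in a larger field.

The threshold $p_c$ of random codes is known rigorously~\cite{MMU,CEGHR}, and Refs.~\cite{GB,PL} give bounds on error exponents below it. We know of no earlier determination of the success exponent. The closest results concern matrices with two entries per column, for which the potential is that of the random cluster model on a graph. For regular graphs with few short cycles, McKay counted spanning trees~\cite{McKay}, Bencs and Csikv\'ari counted forests~\cite{BC}, and Bencs, Borb\'enyi and Csikv\'ari recently obtained the free energy for all positive cluster weights~\cite{BBC}. The last work uses expansions over connected components. With three or more entries per column the components no longer determine the rank, and the freezing at finite temperature that we find does not occur for graphs. For matrices over a finite field, Ruozzi proved by graph covers that the Bethe approximation is a \emph{lower} bound for the associated Potts model~\cite{Ruozzi}, which corresponds to $x>0$. Our converse is an \emph{upper} bound for all $x<0$.

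Section~\ref{sec:form} recalls the formalism and states the results. Section~\ref{sec:every} proves the bound for every code, and Sec.~\ref{sec:random} shows that random codes attain it. Two calculations are placed in the appendices. Apart from standard facts on random graphs and large deviations, the only external result we use is the rank formula of Ref.~\cite{CEGHR}.

\section{The large deviation formalism at negative temperature}\label{sec:form}

\subsection{Codes and potentials}

A code is the kernel of an $M\times N$ matrix $A$ over a field $\F$. We call the columns \emph{bits} and the rows \emph{checks}. Each bit is erased independently with probability $p$, and $\xi_i=1$ means that bit $i$ is erased. Let $\kappa(\xi)$ be the dimension of the space of codewords supported on the erased bits, and put
\begin{equation}
Z_A(p,q)=\E_\xi\big[q^{\kappa(\xi)}\big],\qquad 0^0=1.
\end{equation}
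For binary codes $S_N=\kappa\ln2$, so $\ln Z_A(p,2^x)$ is the potential of Ref.~\cite{MR}. Two values of $q$ have a direct meaning. First, $Z_A(p,0)$ is the probability that the received word determines the codeword. Second, for binary codes, $Z_A(p,1/2)$ is the success probability of a maximum-likelihood decoder that guesses among the $2^\kappa$ candidates.

We fix integers $3\le\ell<k$ and write $\alpha=\ell/k$ and $R=1-\alpha$. A matrix is \emph{$(\ell,k)$-sparse} if it has $M=\alpha N$ rows, at most $\ell$ non-zero entries in each column, and at most $k$ in each row.

The \emph{regular ensemble} over a fixed finite field is defined as follows. Each bit has $\ell$ sockets and each check has $k$. The two sets of sockets are matched uniformly at random, and $A_{ai}$ is the number of edges between $a$ and $i$, read in $\F$. The probability of having no multiple edge stays bounded away from zero. Our results on this ensemble therefore also hold for a uniformly chosen $0$--$1$ matrix with exactly $\ell$ ones per column and $k$ per row.

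\subsection{The cavity solution and its freezing point}

We write $\bar z=1-z$. For $0<\eta\le1$ and $q>0$, define
\begin{equation}
\zeta=1-\bar\eta^{\,k-1},\qquad
\gamma=1-\bar\eta^{\,k}-k\eta\bar\eta^{\,k-1},\qquad
\sigma=\eta\zeta-\alpha\gamma,\qquad
W=1+(q-1)\bar\eta^{\,k},
\end{equation}
and
\begin{align}
P_q(\eta)&=\frac{\eta}{\zeta^{\ell-1}}\;\frac{(\zeta+q\bar\zeta)^{\ell-1}}{\eta+q\bar\eta},\label{eq:P}\\
f_q(\eta)&=R\ln q+(\ell-1)\ln(\zeta+q\bar\zeta)-\ln(\eta+q\bar\eta)-(\ell-1-\alpha)\ln W.\label{eq:f}
\end{align}
With $q=2^x$, the entropic cavity equation of Ref.~\cite{MR} reads $p=P_q(\eta)$, and the corresponding potential is $f_q(\eta)$. The following lemma is proved in Appendix~\ref{app:calc}.

\begin{lemma}\label{lem:calc}
(a) There are $0<\eta_d<\eta_c<1$ such that $P_1$ and $\sigma$ strictly decrease on $(0,\eta_d]$ and strictly increase on $[\eta_d,1]$, and $\eta_c$ is the only zero of $\sigma$ in $(0,1]$.

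(b) For $\eta_d<\eta<1$ and $0<q\le1$, we have $\partial_\eta P_q>0$ and $\partial_qP_q<0$. Moreover $P_q(1)=1$, and $P_q(\eta)\to1$ as $q\to0$.
\end{lemma}

The maximum-likelihood threshold is $p_c=P_1(\eta_c)$. Let $p_c<p<1$. By the lemma there is a unique $q_*\in(0,1)$ with $P_{q_*}(\eta_c)=p$. We call it the \emph{freezing point}, and set $E_*(p)=-f_{q_*}(\eta_c)$. Explicitly,
\begin{equation}\label{eq:E}
\frac p{p_c}=\frac{\big[1-(1-q_*)\bar\eta_c^{\,k-1}\big]^{\ell-1}}{1-(1-q_*)\bar\eta_c},\qquad
E_*(p)=-R\ln q_*-\ln\frac p{p_c}+(\ell-1-\alpha)\ln\big[1-(1-q_*)\bar\eta_c^{\,k}\big].
\end{equation}
For $q_*\le q\le1$ there is a unique $\eta(q)\in[\eta_c,1)$ with $P_q(\eta(q))=p$. We define
\begin{equation}
\phi(p,q)=\begin{cases}f_q(\eta(q))&\text{if }q_*\le q\le1,\\ -E_*(p)&\text{if }0\le q\le q_*.\end{cases}
\end{equation}

\subsection{Results}

\begin{theorem}\label{thm:main}
Let $3\le\ell<k$, $p_c<p<1$ and $0\le q\le1$.

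(a) Every $(\ell,k)$-sparse matrix, of any length and over any field, satisfies
\[Z_A(p,q)\le e^{N\phi(p,q)}.\]

(b) In the regular ensemble, $N^{-1}\ln Z_A(p,q)\to\phi(p,q)$ in probability as $N\to\infty$.
\end{theorem}

We will see that $\phi(p,q)<0$ for $q<1$. In particular, the probability of unique decoding is at most $e^{-NE_*(p)}$ for every code with these degrees, and random codes attain this exponent. For binary codes with guessing, the optimal exponent is $-\phi(p,1/2)$. It equals $E_*(p)$ up to the noise level
\begin{equation}
p_g=P_{1/2}(\eta_c),
\end{equation}
and is strictly smaller above it. Guessing thus improves the exponent only for $p>p_g$.

The theorem also determines the two-step potential and the lower tail of the rate function of Ref.~\cite{MR}.

\begin{corollary}\label{cor}
Consider the binary regular ensemble with $3\le\ell<k$ and $p_c<p<1$.

(a) For all $x\le0$ and $y>0$,
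\[\psi(x,y):=\lim_{N\to\infty}N^{-1}\ln\E_A\big[Z_A(p,2^x)^y\big]=y\,\phi(p,2^x).\]

(b) For $0\le s<s_{\rm typ}:=\sigma(\eta(1))\ln2$, the quantity $-N^{-1}\ln\P_\xi[S_N\le sN]$ converges in probability to $L(s)=\sup_{x\le0}[xs-\phi(p,2^x)]$. The limit is the same if the probability is first averaged over the codes.
\end{corollary}

An \emph{information set} is a set of positions on which the codewords take every possible value exactly once. These sets are the complements of the bases of the column space formed from columns of $A$. Let $I(A)$ be their number. With $\zeta_c=\zeta(\eta_c)$, put
\begin{equation}\label{eq:beta}
\beta=-\ln p_c-R\ln\left(\frac{\bar\eta_c}{\eta_c}-(\ell-1)\frac{\bar\zeta_c}{\zeta_c}\right)-(\ell-1-\alpha)\ln\big(1-\bar\eta_c^{\,k}\big).
\end{equation}

\begin{theorem}\label{thm:info}
Let $3\le\ell<k$. Every $(\ell,k)$-sparse matrix of rank $M$, over any field, has $I(A)\le e^{N\beta}$. In the regular ensemble, $N^{-1}\ln I(A)\to\beta$ in probability.
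\end{theorem}

Table~\ref{tab} gives numerical values for two ensembles.

\begin{table}[h]
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(k,\ell)$&$\eta_c$&$p_c$&$p_g$&$\beta$&$H(R)$\\ \hline
$(4,3)$&0.7101&0.7460&0.8513&0.5585&0.5623\\ \hline
$(6,3)$&0.4323&0.4882&0.6420&0.6821&0.6931\\ \hline
\end{tabular}
\caption{\label{tab}Thresholds and growth rate of the number of information sets. The binary entropy $H(R)$, in nats, is the growth rate of the number of all sets of $RN$ positions.}
\end{table}

\section{A bound for every code}\label{sec:every}

\subsection{Cavity equations on a single graph}

Here $A$ is an arbitrary matrix over an arbitrary field, and bit $i$ is erased with its own probability $p_i\in[0,1]$. Let $G$ be any finite bipartite multigraph on the bits and checks that has an edge at every non-zero entry of $A$. We write $\partial i$ and $\partial a$ for the sets of edges at a bit and at a check.

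Fix $q>0$. The map
\begin{equation}
J(z)=\frac{1-z}{1+(q-1)z}
\end{equation}
is a decreasing involution of $[0,1]$. Each edge $e$, joining a bit $i$ to a check $a$, carries two messages $t_e,u_e\in[0,1]$. Put
\begin{equation}
U_e=p_i\prod_{e'\in\partial i\setminus e}u_{e'},\qquad T_e=\prod_{e'\in\partial a\setminus e}t_{e'}.
\end{equation}
A \emph{fixed point} is a solution of the cavity equations
\begin{equation}\label{eq:cav}
J(t_e)=U_e,\qquad J(u_e)=T_e\qquad\text{for all }e.
\end{equation}
For arbitrary messages, the Bethe functional is $\B=\prod_iZ_i\prod_aZ_a\big/\prod_eZ_e$, where
\begin{equation}\label{eq:Z}
Z_i=1+(q-1)p_i\prod_{e\in\partial i}u_e,\qquad
Z_a=\frac1q\Big[1+(q-1)\prod_{e\in\partial a}t_e\Big],\qquad
Z_e=1-\frac{q-1}q\,\bar t_e\bar u_e.
\end{equation}
All these factors are positive.

\begin{theorem}\label{thm:bethe}
For $0<q\le1$, every fixed point satisfies $\E_\xi[q^{\kappa(\xi)}]\le\B$.
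\end{theorem}

The proof reveals the erasures one at a time, lets the messages relax, and finally rounds them to $0$ or $1$. Its ingredients have precedents. Fixing variables one at a time is the clamping method of Weller and Jebara~\cite{WJ}. Koehler used the monotonicity of the Bethe functional along monotone message passing for Ising ferromagnets~\cite{Koehler}. The inequality used for rounding is a simple case of the sharpening property of relay networks~\cite{MS}.

\subsection{Proof of the inequality}

We have $qZ_e=[1+(q-1)t_e][1+(q-1)u_eJ(t_e)]$, and the same identity holds with $t_e$ and $u_e$ exchanged. It follows that
\begin{equation}\label{eq:grad}
\frac{\partial\ln\B}{\partial u_e}=\frac{(q-1)\,[U_e-J(t_e)]}{Z_i\,[1+(q-1)u_eJ(t_e)]},\qquad
\frac{\partial\ln\B}{\partial t_e}=\frac{(q-1)\,[T_e-J(u_e)]}{qZ_a\,[1+(q-1)t_eJ(u_e)]}.
\end{equation}
Call a point $(t,u)$ \emph{rising} if $J(t_e)\le U_e$ and $J(u_e)\ge T_e$ for all $e$. Call it \emph{falling} if all these inequalities are reversed. For $q\le1$, Eq.~\eqref{eq:grad} has the following consequence.
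\begin{quote}
$(*)$ $\B$ does not increase along a path of rising points on which every $u_e$ is non-decreasing and every $t_e$ is non-increasing. The same holds along a path of falling points with the opposite monotonicities.
\end{quote}

\emph{Step 1: relaxation.} From any rising or falling point, one can reach a fixed point without increasing $\B$.

Consider a rising point, so that $u_e\le J(T_e)$ and $t_e\ge J(U_e)$. Keep $t$ fixed and raise all $u_e$ linearly to $J(T_e)$. The $T_e$ do not change and the $U_e$ can only grow, so the point remains rising. Next keep $u$ fixed and lower all $t_e$ linearly to $J(U_e)$. Now the $U_e$ do not change and the $T_e$ can only decrease, so the point again remains rising. Repeat these two moves. The messages converge monotonically, and their limit solves~\eqref{eq:cav}. By $(*)$ and continuity, $\B$ has not increased. For a falling point, reverse all directions.

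\emph{Step 2: deterministic erasures.} Suppose that $p_i=\xi_i\in\{0,1\}$ for all $i$, and let $(t,u)$ be a fixed point. For $c>0$, let $m_c(z)=cz/[1+(c-1)z]$. This map multiplies the odds $z/\bar z$ by $c$. The odds of $J(z)$ are $\bar z/(qz)$, so $J\circ m_c=m_{1/c}\circ J$. Also,
\begin{equation}
m_c(z)m_c(z')-m_c(zz')=\frac{c(c-1)\,zz'(1-z)(1-z')}{[1+(c-1)z][1+(c-1)z'][1+(c-1)zz']}.
\end{equation}
By induction, $\prod_jm_c(z_j)\ge m_c(\prod_jz_j)$ for $c\ge1$, and the reverse inequality holds for $c\le1$.

For $c\ge1$, consider the messages $u^c_e=m_c(u_e)$ and $t^c_e=m_{1/c}(t_e)$. Since $m_c(p_i)=p_i$,
\[
J(t_e^c)=m_c(U_e)\le U_e^c,\qquad J(u_e^c)=m_{1/c}(T_e)\ge T_e^c .
\]
These points are rising, so by $(*)$ the functional does not increase as $c$ goes from $1$ to $\infty$. The limit is $u_e^\infty=\mathbf 1[u_e>0]$ and $t_e^\infty=\mathbf 1[t_e=1]$. It is again a fixed point, because $t_e=1$ exactly when $U_e=0$, and $u_e=0$ exactly when $T_e=1$.

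It remains to evaluate $\B$ at a fixed point with values in $\{0,1\}$. Let $V$ be the set of erased bits with $u_e=1$ on all their edges. Let $C$ be the set of checks with $t_e=0$ on at least two edges. Then $\prod_iZ_i=q^{|V|}$. The factor $Z_a$ is $1/q$ if some edge of $a$ has $t_e=0$, and is $1$ otherwise. The factor $Z_e$ is $1/q$ if $t_e=u_e=0$, and is $1$ otherwise. The condition $t_e=u_e=0$ says that $e$ is the only edge of its check with $t_e=0$. Hence
\[\B=q^{|V|-|C|}.\]
If $e$ joins $i\in V$ to $a$, then $t_e=J(1)=0$. Since $u_e=1$, a second edge $e'$ of $a$ has $t_{e'}=0$, so $a\in C$. The erased columns in $V$ are therefore supported on the rows in $C$. This gives $\kappa(\xi)\ge|V|-|C|$, that is, $q^{\kappa(\xi)}\le\B$.

\emph{Step 3: random erasures.} We use induction on the number of bits with $0<p_i<1$; Step 2 is the initial case. Choose such a bit $i$ and a fixed point. With the messages held constant, $\B$ is affine in $p_i$:
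\[\B=\bar p_i\,\B|_{p_i=0}+p_i\,\B|_{p_i=1}.\]
The messages form a falling point for $p_i=0$ and a rising point for $p_i=1$. By Step 1 and the induction hypothesis, $\B|_{p_i=j}\ge\E[q^\kappa\mid\xi_i=j]$ for $j=0,1$. This proves Theorem~\ref{thm:bethe}. \hfill$\square$

\subsection{Regular codes}

Let $A$ be $(\ell,k)$-sparse. Since $\ell N=kM$, we can add edges to its graph to obtain a multigraph with all bit degrees $\ell$ and all check degrees $k$. Take all $p_i=p$, and the constant messages
\begin{equation}\label{eq:const}
t=\bar\eta,\qquad u=J(\bar\zeta)=\frac{\zeta}{\zeta+q\bar\zeta}.
\end{equation}
They form a fixed point exactly when $pu^{\ell-1}=\eta/(\eta+q\bar\eta)$, that is, when $p=P_q(\eta)$. The bit, check and edge factors in~\eqref{eq:Z} are then
\begin{equation}\label{eq:Zreg}
Z_\circ=\frac{qW}{(\eta+q\bar\eta)(\zeta+q\bar\zeta)},\qquad Z_\square=\frac Wq,\qquad Z_-=\frac W{\zeta+q\bar\zeta},
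\end{equation}
so that
\begin{equation}\label{eq:fB}
N^{-1}\ln\B=\ln Z_\circ+\alpha\ln Z_\square-\ell\ln Z_-=f_q(\eta).
\end{equation}
Theorem~\ref{thm:bethe} now gives Theorem~\ref{thm:main}(a) for $q\ge q_*$. For $q<q_*$, it suffices to note that $Z_A(p,q)\le Z_A(p,q_*)$.

By~\eqref{eq:grad}, $\B$ is stationary in the messages at a fixed point. We may therefore compute $\partial_q\phi$ by differentiating~\eqref{eq:Z} with the messages held constant. For $q_*\le q\le1$ this gives
\begin{equation}\label{eq:der}
q\,\partial_q\phi(p,q)=\frac{\eta\zeta-\alpha(1-\bar\eta^{\,k})+\ell\eta\bar\zeta}{W}=\frac{\sigma}{W},\qquad\eta=\eta(q).
\end{equation}
This vanishes at $q_*$ and is positive for $q>q_*$. Since $\phi(p,1)=0$, we obtain $\phi(p,q)<0$ for $q<1$. We also see that $\phi$ is continuously differentiable in $q$ on $(0,1]$.

\section{Random regular codes}\label{sec:random}

\subsection{Average exponents}

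We now exhibit enough pairs of a code and an erasure pattern with small $\kappa$. The construction follows the picture of Ref.~\cite{MRshort}, in which the entropy is carried by the \emph{core} left by iterative decoding.

\begin{proposition}\label{prop}
Let $0<q\le1$, $\eta_c\le\eta<1$, $p=P_q(\eta)$ and $d=\sigma/W$. In the regular ensemble, for every $\varepsilon>0$,
\[
\liminf_{N\to\infty}N^{-1}\ln\P_{A,\xi}\big[\kappa\le(d+\varepsilon)N\big]\ge f_q(\eta)-d\ln q .
\]
\end{proposition}

\begin{proof}
\emph{Labels.} We give each socket a label $(h,g)\in\{0,1\}^2$. A \emph{bit state} is a binary vector $(\xi,g_1,\dots,g_\ell)$; it determines the labels of the bit through $h_j=\xi\prod_{j'\ne j}g_{j'}$. A \emph{check state} is a binary vector $(h_1,\dots,h_k)$; it determines the labels of the check through $g_j=\max_{j'\ne j}h_{j'}$.

Write $b_z(1)=z$ and $b_z(0)=\bar z$. With $u$ as in~\eqref{eq:const}, define probability laws on bit states, check states and labels:
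\begin{align}
\mu_\circ&=Z_\circ^{-1}\,q^{\xi g_1\cdots g_\ell}\,b_p(\xi)\prod_jb_u(g_j),\notag\\
\mu_\square&=Z_\square^{-1}\,q^{-\max_jh_j}\prod_jb_\eta(h_j),\label{eq:mu}\\
\mu_-&=Z_-^{-1}\,q^{-h(1-g)}\,b_\eta(h)\,b_u(g).\notag
\end{align}
Using $pu^{\ell-1}=\eta/(\eta+q\bar\eta)$, one checks that the label of any given socket has law $\mu_-$ under both $\mu_\circ$ and $\mu_\square$, namely
\begin{equation}
\mu_-(1,1)=\frac{\eta\zeta}W,\quad\mu_-(1,0)=\frac{\eta\bar\zeta}W,\quad\mu_-(0,1)=\frac{\bar\eta\zeta}W,\quad\mu_-(0,0)=\frac{q\bar\eta\bar\zeta}W.
\end{equation}

Choose integer counts of states $n_\circ=N\mu_\circ+O(1)$ and $n_\square=M\mu_\square+O(1)$, with totals $N$ and $M$, so that each label occurs equally often on the two sides. To see that this is possible, note that the four balance conditions define a rational linear subspace containing $(N\mu_\circ,M\mu_\square)$. This subspace has an integer point within distance $O(1)$, whose totals $N',M'$ satisfy $\ell N'=kM'$. Add $N-N'$ to the count of the all-zero bit state, and $M-M'$ to that of the all-zero check state. Balance is preserved, and all counts are positive for large $N$.

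A \emph{planted configuration} consists of an assignment of states with these counts, together with a matching of the sockets that respects the labels. It determines a matching and an erasure pattern, and we give it the probability of that pair as its weight. This weight, $p^{|\xi|}\bar p^{\,N-|\xi|}/(\ell N)!$, is the same for all planted configurations. Let $n_-(h,g)$ be the number of edges with label $(h,g)$. The total weight is
\[
\binom N{n_\circ}\binom M{n_\square}\,\frac{\prod_{h,g}n_-(h,g)!}{(\ell N)!}\;p^{|\xi|}\bar p^{\,N-|\xi|}.
\]
By Stirling's formula, its exponential rate is
\begin{equation}\label{eq:weight}
H(\mu_\circ)+\E_{\mu_\circ}\ln b_p(\xi)+\alpha H(\mu_\square)-\ell H(\mu_-)=f_q(\eta)-d\ln q,
\end{equation}
where $H$ is the Shannon entropy. To obtain the equality, insert~\eqref{eq:mu}. The terms in $\ln b_u$ and $\ln b_\eta$ cancel because the marginals agree. The normalizations give~\eqref{eq:fB}. The coefficient of $-\ln q$ is $[\eta\zeta-\alpha(1-\bar\eta^{\,k})+\ell\eta\bar\zeta]/W=d$.

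\emph{The labels are almost determined by the matching and the noise.} Consider the messages of iterative decoding, defined by $h_e^{(0)}=1$ and
\[
g_e^{(r)}=\max_{e'\in\partial a\setminus e}h_{e'}^{(r)},\qquad h_e^{(r+1)}=\xi_i\prod_{e'\in\partial i\setminus e}g^{(r)}_{e'}.
\]
They depend only on the matching and on $\xi$. By induction they are non-increasing in $r$, and satisfy $h_e^{(r)}\ge h_e$ and $g_e^{(r)}\ge g_e$.

In a uniformly chosen planted configuration, the sockets with each label are matched uniformly. The neighborhood of fixed depth of a random edge therefore converges to a random tree. Its root edge has label law $\mu_-$, and each new node draws its state from $\mu_\circ$ or $\mu_\square$, conditioned on the label of the edge through which it is reached. On this tree, put
\[\epsilon_r=\P[h_e^{(r)}=1\mid h_e=0],\qquad\delta_r=\P[g_e^{(r)}=1\mid g_e=0].\]
Given $g_e=0$, all other sockets of the check have $h=0$, whatever the value of $h_e$. Given $h_e=0$, and whatever the value of $g_e$, the variable $\xi$ and the other $g$'s at the bit are independent with laws $b_p$ and $b_u$, conditioned on not all being $1$. By induction, $\epsilon_r$ and $\delta_r$ are thus unchanged if we also condition on the other half of the label. Writing $\omega=\bar\eta/\eta$ and $\chi=\bar\zeta/\zeta$, we obtain
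\begin{equation}\label{eq:DE}
\delta_r=1-(1-\epsilon_r)^{k-1},\qquad
\epsilon_{r+1}=\frac{p(u+\bar u\delta_r)^{\ell-1}-pu^{\ell-1}}{1-pu^{\ell-1}}=\frac{(1+q\chi\delta_r)^{\ell-1}-1}{q\omega}.
\end{equation}
The last expression is a polynomial in $q$ with non-negative coefficients, so it is at most its value at $q=1$. The limits $\epsilon_\infty$ and $\delta_\infty$ therefore satisfy
\[1+\omega\epsilon_\infty\le(1+\chi\delta_\infty)^{\ell-1}.\]
Put $\eta'=\eta(1+\omega\epsilon_\infty)\in[\eta,1]$. Then $\zeta(\eta')=\zeta(\eta)(1+\chi\delta_\infty)$, and the inequality becomes $P_1(\eta')\le P_1(\eta)$. As $\eta>\eta_d$, Lemma~\ref{lem:calc}(a) forces $\eta'=\eta$. Hence $\epsilon_\infty=\delta_\infty=0$.

Fix $\tau>0$. By Markov's inequality there is an $r$ such that, for large $N$, at least three quarters of the planted configurations satisfy
\begin{equation}\label{eq:good}
\#\big\{e:(h_e^{(r)},g_e^{(r)})\ne(h_e,g_e)\big\}\le\tau N.
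\end{equation}

\emph{The kernel.} Let $V$ be the set of bits with $\xi=g_1=\dots=g_\ell=1$. Their sockets are exactly the bit sockets labeled $(1,1)$, so $|V|=N\eta\zeta/W+O(1)$. A check whose state has $j\ge2$ ones has exactly $j$ sockets labeled $(1,1)$, and the other checks have none. Apart from zero rows, the columns in $V$ thus form a random matrix obtained by a uniform matching, with bit degree $\ell$ and check degrees distributed as ${\rm Bin}(k,\eta)$ conditioned to be at least $2$. By Lemma~\ref{lem:rank} in Appendix~\ref{app:rank}, the kernel of this matrix has dimension
\[|V|\,\sigma/(\eta\zeta)+o(N)=dN+o(N)\]
with probability tending to one.

By induction on $r$, a codeword supported on the erased bits vanishes at every bit having an edge with $h_e^{(r)}=0$ or $g_e^{(r)}=0$. An erased bit outside $V$ has an edge with $g_e=0$. Under~\eqref{eq:good}, all but $\tau N$ of these bits also have an edge with $g_e^{(r)}=0$. All such codewords are then supported on $V$ and a fixed set of at most $\tau N$ other bits. Hence, for large $N$, at least half of the planted configurations satisfy both~\eqref{eq:good} and $\kappa\le(d+2\tau)N$.

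A given matching and erasure pattern have at most $\sum_{j\le\tau N}\binom{\ell N}j3^j$ labelings satisfying~\eqref{eq:good}. The exponential rate of this number tends to zero with $\tau$. Dividing half the total weight by it, using~\eqref{eq:weight} and letting $\tau\to0$ proves the proposition.
\end{proof}

Now fix $p_c<p<1$ and $0<q\le1$. If $q\ge q_*$, apply the proposition to $(q,\eta(q))$. If $q<q_*$, apply it to $(q_*,\eta_c)$, for which $d=0$. In both cases $\E_AZ_A(p,q)\ge q^{(d+\varepsilon)N}\,\P_{A,\xi}[\kappa\le(d+\varepsilon)N]$. Letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:ann}
\liminf_{N\to\infty}N^{-1}\ln\E_AZ_A(p,q)\ge\phi(p,q).
\end{equation}

The construction explains why~\eqref{eq:E} involves only $\eta_c$. At every noise level, the core used at the freezing point has the same degree distribution as the typical core at $p=p_c$. Only its size and its surroundings depend on $p$.

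\subsection{Typical exponents}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
First let $0<q\le1$. Exchanging the ends of two edges of the matching alters at most two columns of $A$. It changes each $\kappa(\xi)$ by at most $2$, and $\ln Z_A$ by at most $2|\ln q|$. Azuma's inequality, with the matching exposed edge by edge~\cite{Wormald}, gives for each $\varepsilon>0$ a constant $c>0$ such that
\[\P_A\big[\,|\ln Z_A-\E_A\ln Z_A|\ge\varepsilon N\big]\le2e^{-cN}.\]
Suppose that $\E_A\ln Z_A\le N(\phi-2\varepsilon)$ for infinitely many $N$. By Theorem~\ref{thm:main}(a), even the exceptional codes have $Z_A\le e^{N\phi}$. For these $N$,
\[\E_AZ_A\le e^{N(\phi-\varepsilon)}+2e^{-cN}e^{N\phi},\]
which contradicts~\eqref{eq:ann}. Thus $N^{-1}\E_A\ln Z_A\to\phi$, and concentration gives convergence in probability.

For $q=0$, put $\lambda=p/\bar p$. Every erased set is the disjoint union of a linearly independent set of columns and $\kappa$ further columns. Summing over these two parts separately gives
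\[Z_A(p,0)\le Z_A(p,q)\le(1+q\lambda)^NZ_A(p,0)\]
for every $q>0$. Since $\phi(p,q)=-E_*(p)$ for all small $q$, the claim follows by letting $N\to\infty$ and then $q\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (a), the upper bound follows from Theorem~\ref{thm:main}(a) and the lower bound from Theorem~\ref{thm:main}(b).

In (b), Markov's inequality and Theorem~\ref{thm:main}(a) give $\P_\xi[S_N\le sN]\le e^{-NL(s)}$ for every code. It therefore suffices to prove the matching lower bound in probability. For $s=0$, this is Theorem~\ref{thm:main}(b) at $q=0$. Let $0<s'<s<s_{\rm typ}$. By~\eqref{eq:der}, the function $x\mapsto\phi(p,2^x)$ has derivative $s'$ at some $x<0$. Apply Theorem~\ref{thm:main}(b) at $x$ and at two nearby values. Chernoff's bound then shows that $S_N/N$ concentrates at $s'$ under the noise law tilted by $e^{xS_N}$, for all but a vanishing fraction of the codes. Undoing the tilt gives $\P_\xi[S_N\le sN]\ge e^{-NL(s')-o(N)}$ for these codes. Finally let $s'\to s$; the convex function $L$ is finite, hence continuous, on $(0,\infty)$.
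\end{proof}

\subsection{Information sets}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
As $p\to1$ we have $q_*\to0$, and~\eqref{eq:P} gives
\[\bar p=\Big(\frac{\bar\eta_c}{\eta_c}-(\ell-1)\frac{\bar\zeta_c}{\zeta_c}\Big)q_*+O(q_*^2).\]
The coefficient of $q_*$ is positive (Appendix~\ref{app:calc}). By~\eqref{eq:E},
\begin{equation}\label{eq:lim}
\lim_{p\to1}\big[-E_*(p)-R\ln\bar p\big]=\beta.
\end{equation}
Let $\rho$ be the rank of $A$. The erased columns are independent if they form a basis, and they are independent only if they lie within a basis. Hence
\begin{equation}\label{eq:sand}
I(A)\,p^{\rho}\,\bar p^{\,N-\rho}\le Z_A(p,0)\le I(A)\,\bar p^{\,N-\rho}.
\end{equation}
If $\rho=M$, combine the first inequality with Theorem~\ref{thm:main}(a) and let $p\to1$. This gives $I(A)\le e^{N\beta}$.

In the regular ensemble, $\rho/N\to\alpha$ in probability by Lemma~\ref{lem:rank} with $\eta=1$. By~\eqref{eq:sand} and Theorem~\ref{thm:main}(b), with probability tending to one, $N^{-1}\ln I(A)$ is within $|\ln p|+o(1)$ of $-E_*(p)-R\ln\bar p$. Now let $p\to1$ and use~\eqref{eq:lim}.
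\end{proof}

\subsection{Limit of random codes}

Let $k,\ell\to\infty$ at fixed $R$. Then $\sigma(\eta)\to\eta-\alpha$ for each $\eta>0$, so both $\eta_c$ and $p_c$ tend to $1-R$. For $p>1-R$, Eq.~\eqref{eq:E} gives
\begin{equation}
q_*\to\frac{(1-R)\bar p}{Rp},\qquad E_*(p)\to(1-R)\ln\frac{1-R}p+R\ln\frac R{\bar p}.
\end{equation}
The limit of $E_*$ is the exponent of the probability that at most $(1-R)N$ bits are erased, which is necessary for unique decoding with any code of rate $R$. Likewise $\beta\to H(R)$.

\section{Conclusion}

For regular LDPC codes with $3\le\ell<k$ on the erasure channel, three success exponents coincide at every noise level above the threshold: the average over the ensemble, the typical value, and the best value over all codes with these degrees. The two-step potential is linear in $y>0$ for every $x\le0$, so there is no transition in the space of codes in this regime. The reason is that the cavity formula bounds each code individually, which prevents rare codes from dominating the average.

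We have proved nothing about error exponents below the threshold. Equation~\eqref{eq:E} continues to $q_*>1$, where it gives the entropic prediction of Ref.~\cite{MR}. It would be interesting to know whether this continuation also constrains every code. For $q>1$ the signs in the proof of Theorem~\ref{thm:bethe} are reversed and give $Z_A\ge\B$, but this is of no help there, since $\B<1\le Z_A$.

Theorem~\ref{thm:bethe} applies without change to irregular codes. Whether it is asymptotically tight for them is left open, as is the corresponding problem on the binary symmetric channel.

\appendix

\section{Properties of the cavity solution}\label{app:calc}

We prove Lemma~\ref{lem:calc}. Primes denote derivatives in $\eta$. The function
\[
\theta(\eta)=\frac{\eta\zeta'}{\zeta}=\frac{(k-1)\bar\eta^{\,k-2}}{1+\bar\eta+\dots+\bar\eta^{\,k-2}}
\]
decreases strictly from $1$ to $0$. Since $\gamma'=k\eta\zeta'$, we have
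\[
\eta\,(\ln P_1)'=\sigma'/\zeta=1-(\ell-1)\theta .
\]
For $\ell\ge3$ the right side changes sign exactly once, from negative to positive, at a point $\eta_d$. As $\sigma(0)=0$ and $\sigma(1)=R>0$, part (a) follows.

For (b), write $\omega=\bar\eta/\eta$ and $\chi=\bar\zeta/\zeta<\omega$. Then
\[P_q=\frac{(1+q\chi)^{\ell-1}}{1+q\omega},\]
which gives the two boundary values. For $0\le q\le1$, the ratio $r_q=(1+q\omega)/(1+q\chi)$ is at most $r_1=\zeta/\eta$.

We have $\omega'=-1/\eta^2$ and $\chi'=-\zeta'/\zeta^2$. The inequality $\partial_\eta P_q>0$ is thus equivalent to $(\ell-1)\,r_q\,\eta^2\zeta'/\zeta^2<1$. The left side is at most $(\ell-1)\theta$, which is less than $1$ for $\eta>\eta_d$.

Similarly, $\partial_qP_q<0$ is equivalent to $(\ell-1)\,r_q\,\chi/\omega<1$. The left side is at most $(\ell-1)\bar\eta^{\,k-2}\le(\ell-1)\theta<1$. At $q=0$ this also shows that $\omega-(\ell-1)\chi>0$, as needed in~\eqref{eq:beta}.

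\section{Rank of the core}\label{app:rank}

\begin{lemma}\label{lem:rank}
Let $\eta_c\le\eta\le1$. Consider $n$ bits of degree $\ell$, and checks with prescribed degrees in $\{2,\dots,k\}$ summing to $\ell n$, whose empirical law tends to ${\rm Bin}(k,\eta)$ conditioned to be at least $2$. Match the sockets uniformly. Over any finite field, the dimension of the kernel of the resulting matrix, divided by $n$, tends in probability to $\sigma/(\eta\zeta)$.
\end{lemma}

\begin{proof}
We use the following special case of Theorem~1.1 of Ref.~\cite{CEGHR}. Let $K$ be the generating function of a law on the positive integers with finite support, and let $n$ be divisible by the greatest common divisor of that support. Take $n$ columns of degree $\ell$, and a Poisson number of rows with mean $\ell n/K'(1)$. Give the rows independent degrees with this law, conditioned to sum to $\ell n$. For a uniformly chosen $0$--$1$ matrix with these degrees, the dimension of the kernel divided by $n$ tends in probability to $\max_{0\le z\le1}\Phi(z)$, where
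\[
\Phi(z)=\Big(1-\frac{K'(z)}{K'(1)}\Big)^{\ell}-\frac{\ell}{K'(1)}\big[1-K(z)-(1-z)K'(z)\big].
\]

This limit carries over to our setting. With probability tending to one, the numbers of rows of each degree in the two models differ by $o(n)$. Uniform matchings whose degree counts differ by $o(n)$ can be coupled to differ in $o(n)$ edges, and each edge changes the rank by at most one. This also removes the divisibility condition. Finally, the rank under a uniform matching is concentrated by Azuma's inequality, so conditioning on the absence of multiple edges, an event of probability bounded below, does not affect its limit.

In our case,
\[K(z)=\frac{(\bar\eta+\eta z)^k-\bar\eta^{\,k}-k\eta\bar\eta^{\,k-1}z}{\gamma(\eta)},\qquad K'(1)=\frac{k\eta\,\zeta(\eta)}{\gamma(\eta)}.\]
With $w=\eta(1-z)$, direct substitution gives
\[1-\frac{K'(z)}{K'(1)}=\frac{\zeta(w)}{\zeta(\eta)},\qquad 1-K(z)-(1-z)K'(z)=\frac{\gamma(w)}{\gamma(\eta)}.\]
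Hence
\[\eta\,\zeta(\eta)\,\Phi(z)=P_1(\eta)\,\zeta(w)^\ell-\alpha\gamma(w).\]
The derivative of the right side in $w$ is $\ell\,\zeta'(w)\,\zeta(w)^{\ell-1}[P_1(\eta)-P_1(w)]$. By Lemma~\ref{lem:calc}(a), and since $P_1(w)\to\infty$ as $w\to0$, it is first negative and then positive on $(0,\eta)$. The maximum is therefore attained at an endpoint. The endpoint values are $0$ at $w=0$ and $\sigma(\eta)\ge0$ at $w=\eta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Arimoto} S.~Arimoto. On the converse to the coding theorem for discrete memoryless channels. \emph{IEEE Trans. Inform. Theory}, 19:357--359, 1973.

\bibitem{DK} G.~Dueck and J.~K\"orner. Reliability function of a discrete memoryless channel at rates above capacity. \emph{IEEE Trans. Inform. Theory}, 25:82--85, 1979.

\bibitem{Gallager} R.~G. Gallager. Low-density parity-check codes. \emph{IRE Trans. Inform. Theory}, 8:21--28, 1962.

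\bibitem{MR} T.~Mora and O.~Rivoire. Statistical mechanics of error exponents for error-correcting codes. arXiv:cond-mat/0606696, 2006.

\bibitem{MRshort} T.~Mora and O.~Rivoire. Error exponents of low-density parity-check codes on the binary erasure channel. arXiv:cs/0605130, 2006.

\bibitem{MMU} C.~M\'easson, A.~Montanari, and R.~Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inform. Theory}, 54:5277--5307, 2008.

\bibitem{CEGHR} A.~Coja-Oghlan, A.~A. Erg\"ur, P.~Gao, S.~Hetterich, and M.~Rolvien. The rank of sparse random matrices. arXiv:1906.05757, 2019.

\bibitem{GB} I.~Goldenberg and D.~Burshtein. Upper bound on error exponent of regular LDPC codes transmitted over the BEC. arXiv:0803.2460, 2008.

\bibitem{PL} E.~Paolini and G.~Liva. A lower bound on the error exponent of linear block codes over the erasure channel. arXiv:1901.06975, 2019.

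\bibitem{McKay} B.~D. McKay. Spanning trees in regular graphs. \emph{European J. Combin.}, 4:149--160, 1983.

\bibitem{BC} F.~Bencs and P.~Csikv\'ari. Evaluations of Tutte polynomials of regular graphs. \emph{J. Combin. Theory Ser. B}, 157:500--523, 2022.

\bibitem{BBC} F.~Bencs, M.~Borb\'enyi, and P.~Csikv\'ari. Random cluster model on locally tree-like graphs for all non-negative $q,w$. arXiv:2612.19358, 2026.

\bibitem{Ruozzi} N.~Ruozzi. Beyond log-supermodularity: lower bounds and the Bethe partition function. arXiv:1309.6859, 2013.

\bibitem{WJ} A.~Weller and T.~Jebara. Clamping variables and approximate inference. In \emph{Advances in Neural Information Processing Systems 27}, 2014.

\bibitem{Koehler} F.~Koehler. Fast convergence of belief propagation to global optima: beyond correlation decay. In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem{MS} E.~F. Moore and C.~E. Shannon. Reliable circuits using less reliable relays. \emph{J. Franklin Inst.}, 262:191--208, 1956.

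\bibitem{Wormald} N.~C. Wormald. Models of random regular graphs. In \emph{Surveys in Combinatorics, 1999}, pages 239--298. Cambridge University Press, 1999.

\end{thebibliography}

\end{document}
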